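# Learning Provably Accelerates Gradient Descent to the Optimal Rate on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to optimize (L2O) trains an unrolled solver on sample problems in the hope that it will be fast on new ones. To our knowledge, such training has been proved to yield an accelerated solver only for quadratic objectives. We prove that it does so for any distribution of smooth convex problems with bounded initial gap. A neural network outputs step sizes and momentum, may start as plain Gradient Descent (GD), and is trained by clipped SGD through all $T$ steps at once, with its inputs detached. After polynomially many training problems, its expected error on an unseen problem meets the exact minimax bound for $T$-step first-order methods, up to a factor arbitrarily close to one. This holds at any width and depth. The bound also holds in the best preconditioner that the network can express, which no deterministic method chosen before seeing the data can achieve. We further obtain the optimal rates for non-smooth and noisy problems, and an $O(\sqrt\kappa\log(1/\epsilon))$ solver after finitely many updates of a recurrent model. Detaching is essential: the true training loss can have a local minimum at GD with error $\Omega(1/T)$.

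## 1 Introduction

Learning to optimize replaces the hand-chosen hyperparameters of an iterative solver with the outputs of a neural network (NN). The solver is unrolled for $T$ steps, and the NN is trained by back-propagation on sample problems [1, 2, 3]. The aim is a solver that converges faster on new problems than one designed without data.

Most theory leaves out the training. It shows that good parameters exist [4], or bounds the test performance of parameters obtained from a non-convex training problem [5, 6].

Analyses of the training itself have centered on quadratics. Wang et al. [7] treat a single step size. Song, Lin and Xu [8] use Neural Tangent Kernel theory to study the training loss of a wide step-size network on a fixed set of least-squares problems. They leave open narrow networks, other objectives, momentum, and guarantees at inference. Huang et al. [9] recently obtained the Chebyshev rate on regression tasks by training a full-memory model one round at a time.

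The results beyond quadratics are of other kinds. Greedy training [10] and online hypergradient methods [11, 12] have convergence guarantees, but their global rates are not accelerated. Optimistic meta-gradients [13] reach $O(1/T^2)$ within a single run, with the acceleration built into the meta-learner. Chen and Hazan [14] prove regret bounds for a convex relaxation of meta-optimization. Their benchmark consists of linear controllers driven by pseudo-gradients that depend on the learner's own trajectory.

Two difficulties stand in the way of a general theory. First, the unrolled loss has bad local minima. Second, its derivatives can grow exponentially in $T$, which makes perturbation arguments exponentially weak.

We avoid both by studying the *detached* gradient, in which each step's inputs are treated as constants, a common practice since [2]. We show that the vectors it back-propagates are the multipliers in a convergence proof for the optimal first-order method. Consequently, whenever a run is worse than the optimal bound, the training signal points toward an optimal method. This is true at all admissible parameter values, including those for which the run explodes. Our contributions are the following.

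1. We prove that training attains the optimal $O(1/T^2)$ rate, with the optimal constant, on unseen smooth convex problems (Theorem 4.2 and Corollary 4.3). The total excess error is bounded by a polynomial in $T$, however long training lasts. The analysis also covers non-smooth objectives and noisy gradients.
2. We prove that a recurrent model trained on the unweighted trajectory loss acquires the accelerated linear rate after polynomially many updates. Its sample complexity does not depend on the target accuracy (Theorem 4.4).
3. These rates hold in the best geometry that the NN can express. There are problem classes on which six learned steps outperform $d-1$ steps of any given deterministic method in dimension $d$ (Section 5).
4. We show that bounded step sizes without momentum, greedy training of the same update rule, and exact back-propagation can each remain at $\Omega(1/T)$ (Section 3.1).

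## 2 Preliminary

This section defines the problems, the L2O model and its training signal.

### 2.1 Definitions

A *problem* consists of a convex function $f:\mathbb R^d\to\mathbb R$ that attains its minimum $f^*$, an initial point $x_0$, and optional side information. The dimension may vary between problems. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_P^2=u^\top Pu$.

For a symmetric positive definite $P$ and $\varepsilon\ge0$, the problem is **$(P,\varepsilon)$-smooth** if

$$f(y)\le f(x)+\langle g,y-x\rangle+\tfrac12\|y-x\|_{P^{-1}}^2+\varepsilon\qquad\text{for all }x,y\text{ and }g\in\partial f(x).$$

Ordinary $\beta$-smoothness is the case $(I/\beta,0)$. As in [15], the slack $\varepsilon$ accommodates non-smooth objectives. We let $R_P=\|x_0-x^*\|_{P^{-1}}$, where $x^*$ is the minimizer nearest to $x_0$ in this norm.

For iterates $x_0,\dots,x_T$, write

$$g_t\in\partial f(x_t),\qquad \delta_t=f(x_t)-f^*,\qquad \Delta_t=x_t-x_{t-1},\qquad \Delta_0=g_{-1}=0.$$

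The solver returns its best iterate, whose gap is $\hat\delta=\min_{0\le t\le T}\delta_t$.

**The L2O model.** We split the NN into its hidden layers, the *trunk*, and its last layer, the *heads*. At step $t$, the trunk reads the side information and the history and produces a linear map $\Phi_t:\mathbb R^m\to\mathbb R^{d\times d}$. We assume only a bias unit and normalized features:

$$\Phi_t[\mathbf e]=I,\qquad \|\Phi_t[v]\|\le2\|v\|\quad\text{for all }v,\tag{1}$$

where $\mathbf e=(1,0,\dots,0)$. Three examples are:

- *Scalar hyperparameters:* $m=1$.
- *Coordinate-wise NNs*, as in [3, 8]: $\Phi_t[v]$ is diagonal with entries $\langle v,\phi_{t,i}\rangle$. Here $\phi_{t,i}$ is the last hidden layer for coordinate $i$, with first entry $1$ and norm at most $2$.
- *Dense matrices*, as in [1]: $\Phi_t[(v_1,V)]=v_1I+V$.

Step $t$ has three heads $W_t=(p_t,q_t,a_t)\in(\mathbb R^m)^3$ and performs the update

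$$\Delta_t=\operatorname{clip}\big(\operatorname{diag}\Phi_t[a_t]\big)\odot\Delta_{t-1}-\Phi_t[p_t]\,g_{t-1}+\Phi_t[q_t]\,g_{t-2},\tag{2}$$

where $\operatorname{clip}$ projects each entry onto $[0,1]$. The choice $W_t=(h\mathbf e,0,0)$ is GD with step size $h$.

**Representable preconditioners.** Fix hyperparameters $B\ge1$ and $\alpha,\rho\in(0,1]$, and set $\nu=\alpha\rho/(64T^{3/2})$. Every head is kept in the ball of radius $3B$, and $\Pi$ denotes the head-wise projection onto this ball. A vector $v$ **represents $P$** on a run if

$$\|v\|\le B,\qquad P\succeq\rho I,\qquad \|\Phi_t[v]-P\|\le\nu\quad(1\le t\le T).$$

For every trunk, $h\mathbf e$ represents $hI$ when $\rho\le h\le B$. Since the trunk reads the problem, a single $v$ may represent different preconditioners on different problems.

### 2.2 Detached Derivative of the Model's Parameters

The training loss is $\sum_{t=0}^Tw_tf(x_t)$, with weights $w_t>0$. During back-propagation we detach the trunk's inputs and the vectors $\Delta_{t-1},g_{t-1},g_{t-2}$ in (2). Derivatives then flow only along the path $x_t=x_{t-1}+\Delta_t$, so the signal that reaches step $t$ is

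$$S_t=\sum_{s=t}^Tw_sg_s.$$

The resulting gradient $G_t$ with respect to $W_t$ is defined, for all $p,q,a\in\mathbb R^m$, by

$$\langle G_t,(p,q,a)\rangle=\big\langle S_t,\ \chi_t\odot\operatorname{diag}\Phi_t[a]\odot\Delta_{t-1}-\Phi_t[p]g_{t-1}+\Phi_t[q]g_{t-2}\big\rangle.\tag{3}$$

The mask $\chi_t$ lets the signal through the clip unless it would push a saturated output further out, a device from constrained online learning [16]. Precisely, let $z=\Phi_t[a_t]_{ii}$ and $s=(S_t)_i(\Delta_{t-1})_i$. Then $\chi_{t,i}=0$ if $s(z-\operatorname{clip}z)<0$, and $\chi_{t,i}=1$ otherwise. No Hessian is needed.

## 3 L2O Acceleration Framework

This section first shows why the existing approaches fall short. It then gives the inequality on which our analysis rests.

### 3.1 Limitations of Existing L2O Models and Training Rules

The model analyzed in [8] has no momentum, and its coordinate-wise step sizes lie in $(0,2/\beta)$. No training can improve the order of its worst-case rate.

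**Proposition 3.1.** *For every $T$, there is a $\beta$-smooth least-squares problem on which every such choice of step sizes has $\hat\delta\ge\beta\|x_0-x^*\|^2/(32T)$.*

Longer steps help, but only so far. The best predetermined scalar schedules have rate $T^{-1.27\ldots}$ [17, 18], and the known randomized improvements remain far from $T^{-2}$ [19]. This is why (2) includes momentum.

Adding momentum does not make training easy, however. Consider the iteration

$$\Delta_t=\mathsf a_t\odot\Delta_{t-1}-\mathsf p_t\odot g_{t-1}+\mathsf q_t\odot g_{t-2}\tag{4}$$

with free coefficient vectors.

**Proposition 3.2.** *For every $T$, there is a $1$-smooth convex problem in $\mathbb R^3$ on which GD with step size $4$ has the following properties.*

1. *Its error is $\hat\delta\ge\|x_0-x^*\|^2/(64T)$.*
2. *Its iterates are the unique outcome of greedy training, which chooses the coefficients of each step of (4) in turn to minimize $f(x_t)$.*
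3. *It is a local minimizer of each of $f(x_1),\dots,f(x_T)$ over all the coefficients in (4). It is therefore a local minimizer of the training loss for all non-negative weights.*

Exact back-propagation started at this point never moves. Theorem 4.2 applies from the same point, with $B\ge2$, and reaches $O(1/T^2)$. Both propositions are proved in Appendix A.7.

### 3.2 Aligning the Training Signal with an Optimal Algorithm

The next lemma concerns *arbitrary* points, which need not come from any algorithm.

**Lemma 3.3.** *Let the problem be $(P,\varepsilon)$-smooth, and let $x_1,\dots,x_T$ be any points. Choose $\lambda>0$, $r_0=0$ and $r_1,\dots,r_T\ge0$. Set $m_t=r_tw_t$, $m_{T+1}=0$, and*

$$a_t^*=\frac{r_{t-1}}{1+r_t},\qquad p_t^*=\frac{\lambda w_{t-1}+r_t}{1+r_t},$$

$$\Delta_t^*=a_t^*\Delta_{t-1}-p_t^*Pg_{t-1}+a_t^*Pg_{t-2}.\tag{5}$$

*Then*

$$\begin{aligned}\sum_{t=1}^T(1+r_t)\langle S_t,\Delta_t-\Delta_t^*\rangle\ \ge\ &\sum_{t=0}^T(w_t+m_t-m_{t+1})\,\delta_t-\frac{R_P^2}{2\lambda}-\varepsilon\sum_{t=0}^T(w_t+m_t)\\&+\frac12\sum_{t=0}^T(w_t+m_t+m_{t+1}-\lambda w_t^2)\,\|g_t\|_P^2.\end{aligned}\tag{6}$$

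Here $\Delta_t^*$ is the step that a preconditioned momentum method would take from the model's current state. The left side measures how strongly the training signal pulls the model toward that method. The right side is the model's excess error plus a surplus that grows with the gradients of the run. The proof is in Appendix A.2.

**Remark 1.** The inequalities combined here are those that certify the optimized gradient method (OGM) [20, 21]. Drori and Taylor [22] used such certificates for arbitrary points, pairing each $g_t$ with a residual that involves all past gradients. We pair a three-term residual with the sum $S_t$ of *future* gradients, which is exactly what back-propagation supplies.

## 4 Optimal Convergence from L2O Training

We first bound the training gradient by the surplus in (6), and then derive the rates. The proofs are in Appendices A.3–A.6.

### 4.1 Bounds on the Model's Outputs and Gradients

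Define

$$\mathcal E_t=\sum_{s=0}^tw_s^2\|g_s\|^2,\qquad \mathcal E=\mathcal E_T,\qquad H=\sum_{t=0}^{T-1}w_t^{-2}.$$

**Lemma 4.1.** *Every run of (2) satisfies*

$$\|\Delta_t\|\le12B\sqrt{H\mathcal E_{t-1}},\qquad \|G_t\|\le26B\sqrt{TH}\,\mathcal E.$$

*Suppose that $v$ represents $P$. For any $p_t^*\in[0,3]$ and $a_t^*\in[0,1]$, let $W_t^*=(p_t^*v,\ a_t^*v,\ a_t^*\mathbf e)$ and define $\Delta_t^*$ by (5). Then*

$$\langle G_t,W_t-W_t^*\rangle\ge\langle S_t,\Delta_t-\Delta_t^*\rangle-\iota_t,$$

*where $\iota_t\ge0$ and $\sum_t\iota_t\le4\nu\sqrt{TH}\,\mathcal E$.*

The quantity $\mathcal E$ may be exponentially large in $T$. This does no harm, because the surplus in (6) is also proportional to $\mathcal E$.

### 4.2 Optimal Rate on Unseen Problems

Let $\theta_0=1$, and define positive numbers $\theta_t$ by

$$\theta_t^2-\theta_t=\theta_{t-1}^2\quad(0<t<T),\qquad \theta_T^2-\theta_T=2\theta_{T-1}^2.$$

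Then $2\theta_T^2\ge(T+1)^2$. In high dimension, $\beta\|x_0-x^*\|^2/(2\theta_T^2)$ is the exact minimax error of deterministic $T$-step first-order methods on $\beta$-smooth convex functions [21, 23].

Give each step its own heads, and write $W=(W_t)_{t\le T}$ and $G=(G_t)_{t\le T}$. Use the roughly linear loss weights $w_t=2\theta_t$ for $t<T$ and $w_T=\theta_T$. Let $\bar\delta>0$ bound the initial gaps. After each training problem, take the clipped SGD step

$$W\leftarrow\Pi\Big(W-\frac{\eta\,G}{\max\{C,\|G\|\}}\Big),\qquad \eta=\frac{\alpha\rho}{416BT^2},\qquad C=\frac{\theta_T^2\bar\delta}{T\eta}.\tag{7}$$

The trunk may be trained at the same time by any rule that preserves (1).

**Theorem 4.2.** *Run (7) from any admissible heads on any sequence of $K$ problems with $\delta_0\le\bar\delta$. Suppose that problem $k$ is $(P_k,\varepsilon_k)$-smooth, and that one vector $v$ represents $P_k$ on run $k$ for all $k$. Let $\hat\delta^k$ be the gap returned on run $k$. Then*

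$$\sum_{k=1}^K\Big(\hat\delta^k-(1+\alpha)\frac{R_{P_k}^2}{2\theta_T^2}-(T+1)\varepsilon_k\Big)\ \le\ \Gamma:=\frac{108\,TB^2\bar\delta}{\eta^2}=O\Big(\frac{B^4T^5\bar\delta}{\alpha^2\rho^2}\Big).$$

The bound $\Gamma$ does not depend on $K$. Training does not use $v$, $P_k$, $\varepsilon_k$, the minimizers or the optimal values. The bound therefore holds for the best choice of $v$, $P_k$ and $\varepsilon_k$ in hindsight.

**Corollary 4.3.** *Draw the training problems independently from a distribution with $\delta_0\le\bar\delta$. Let $(P,\varepsilon)$ be a function of the problem for which the hypotheses of Theorem 4.2 hold almost surely. Select one of the $K$ checkpoints uniformly at random. On a fresh problem,*

$$\mathbb E\,\hat\delta\ \le\ (1+\alpha)\frac{\mathbb ER_P^2}{2\theta_T^2}+(T+1)\,\mathbb E\varepsilon+\frac\Gamma K.$$

*In particular, the following hold for every trunk.*

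1. *If the objectives are $\beta$-smooth and $\rho\le1/\beta\le B$, then*
$$\mathbb E\hat\delta\le(1+\alpha)\frac{\beta\,\mathbb E\|x_0-x^*\|^2}{2\theta_T^2}+\frac\Gamma K.$$
2. *Suppose that the subgradients are Hölder continuous with constant $L$ and exponent $s\in[0,1]$, that $\|x_0-x^*\|\le R$, and that $(RT^{-3/2})^{1-s}/L\in[\rho,B]$. Then*
$$\mathbb E\hat\delta\le O\big(LR^{1+s}T^{-(1+3s)/2}\big)+\Gamma/K.$$

**Remark 2.** In part 1, with the other constants fixed, $K=O(T^7)$ training problems make the last term an $\alpha$-fraction of the first. The leading constant cannot be improved. With scalar heads the iterates stay in the span of past gradients, so Drori's function [23] forces the minimax error at every parameter value. The rate in part 2 is the optimal one for the Hölder class [15], and the same training rule obtains it without knowing $s$.

### 4.3 Accelerated Linear Rate of a Recurrent Model

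One might suspect that the weights $\theta_t$ plant the acceleration. We now remove them. Take $w_t=1$ and $\alpha=1$, and share one triple of heads $W$ across all steps, so that its gradient is $G=\sum_tG_t$.

As in truncated back-propagation, split a long run into *windows* of $T$ steps. Each window is a run of (2) started at the best iterate of the previous window. A window *fails* if $\hat\delta>\delta_0/2$. This test uses $f^*$, but only on training problems. The model, including its trunk, is changed only after a failure. The heads are then updated by

$$W\leftarrow\Pi\big(W-\eta\,G/\|G\|\big),\qquad \eta=\frac{\rho}{208BT^2}.\tag{8}$$

We say that $f$ has *condition number at most $\kappa$ in $P$* if it is $(P,0)$-smooth and $R_P^2\le2\kappa\delta_0$ from every initial point. This includes strongly convex objectives and under-determined least squares.

**Theorem 4.4.** *Let $T\ge6\sqrt\kappa$. Suppose that, in every training window, the objective has condition number at most $\kappa$ in some $P$ represented by a common vector $v$.*

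1. *Over any sequence of windows, the number of failures is at most $M=108B^2/\eta^2=O(B^4T^4/\rho^2)$.*
2. *Fix $N\ge1$ and $\tau\in(0,1)$. Draw problems independently, and run each for $N$ windows or until a failure. Stop once $\ell=\lceil\tau^{-1}\log((M+1)/\tau)\rceil$ consecutive problems have had no failure. Then training uses at most $(M+1)\ell$ problems. With probability at least $1-\tau$, the final model reduces the gap by a factor $2^{-N}$ within $NT$ steps on at least a $1-\tau$ fraction of the distribution.*

With $T=\lceil6\sqrt\kappa\rceil$, the trained model reaches relative accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps. The bound on the number of training problems does not depend on $\epsilon$.

### 4.4 Noisy Gradients

Return to the model of Section 4.2. Suppose that both the forward and backward passes use $g_t=\nabla f(x_t)+\xi_t$, where $\xi_t$ has mean zero given the problem and the past.

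**Theorem 4.5.** *Draw the problems independently from one distribution. Suppose that almost surely each is $(2P,0)$-smooth, with $R_P\le\bar R$ and $\|\xi_t\|_P\le\sigma$, where $P$ is a function of the problem represented by a common $v$. There is a threshold $\mathcal E_{\max}$, polynomial in $T,B,\rho^{-1},\alpha^{-1},\sigma,\bar R$, with the following property. Train by (7) with $C=26BT\mathcal E_{\max}$. Return $\hat x=x_T$ if $\mathcal E\le\mathcal E_{\max}$, and $\hat x=x_0$ otherwise. Then a uniformly random checkpoint satisfies, on a fresh problem,*

$$\mathbb E[f(\hat x)-f^*]\le(1+\alpha)\frac{\mathbb ER_P^2}{2\theta_T^2}+4(T+1)\sigma^2+\frac{108\,T^2B^2C}{\eta\,\theta_T^2K}.$$

For example, consider $\beta$-smooth objectives with $\|x_0-x^*\|\le R$ and $\|\xi_t\|\le\sigma_0$. Take $P=hI$ with $h=\min\{1/(2\beta),R/(\sigma_0T^{3/2})\}$, assumed to lie in $[\rho,B]$. The first two terms become $O(\beta R^2/T^2+\sigma_0R/\sqrt T)$, which is the optimal stochastic rate [24].

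## 5 Learning the Preconditioner

Scalar preconditioners already show that training rediscovers the classical optimal rates. This section shows that richer trunks take it further. The proofs are in Appendix B.

### 5.1 Initialization for Representability

Consider a coordinate-wise trunk with inputs $\zeta_{t,i}$ in the unit ball and features

$$\phi(\zeta)=\big(1,\ n^{-1/2}\operatorname{ReLU}(U\zeta)\big).$$

Initialize the $n$ rows of $U$ independently and uniformly on the unit sphere. Train $U$ by clipped or normalized gradient steps of Frobenius length at most $\eta$.

Suppose that some unknown rule $\psi$ maps a coordinate's inputs to a suitable step size, and has the form

$$\psi(\zeta)=c_0+\mathbb E_u\big[c(u)\operatorname{ReLU}(\langle u,\zeta\rangle)\big],\qquad c_0^2+\|c\|_\infty^2\le B^2,$$

with $u$ uniform on the sphere. A random-feature argument in the style of [25] gives the following.

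**Lemma 5.1.** *Let $n\ge(2B/\nu)^2\big(4+\sqrt{2\log(1/\tau)}+K\eta\big)^2$. Then (1) holds throughout the first $K$ updates. With probability at least $1-\tau$ over the initialization, a single $v$ represents, throughout these updates, every diagonal $P\succeq\rho I$ with $|P_{ii}-\psi(\zeta_{t,i})|\le\nu/2$ for all $t$ and $i$.*

Thus a polynomially wide NN, with both layers trained, attains the accelerated rates in the geometry given by $\psi$. For Theorem 4.4 it suffices to take $K=M+1$.

### 5.2 Separation from Non-Learning Algorithms

A resisting oracle in the style of [26] shows that the preconditioned guarantee cannot be obtained by a deterministic method without training.

**Proposition 5.2.** *For every $d\ge2$ and every deterministic first-order method started at $x_0=0$, there are a diagonal $P$ and a $(P,0)$-smooth convex problem in $\mathbb R^d$ with $R_P^2\le2$ such that the first $d-1$ query points all have gap at least $1/8$. One diagonal entry of $P$ is $1/2$, and the others are $1/(24d^3)$.*

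The coordinate-wise trunk with a bias and one-hot features represents every such $P$, with $B=1$ and $\rho=1/(24d^3)$. Consider any distribution of $(P,0)$-smooth problems with $R_P^2\le2$. Corollary 4.3 gives expected error at most $4/(T+1)^2+\operatorname{poly}(d,T)/K$. For $T=6$ and polynomial $K$, this is below $1/8$.

## 6 Conclusion

Gradient training of an unrolled momentum model produces a solver with optimal rates on unseen convex problems, using polynomially many training problems. The rates hold in a geometry learned from data, so the solver can outperform any deterministic method fixed in advance. The mechanism is that the detached gradient carries the multipliers of an optimal convergence proof, and this lets it succeed where the exact gradient is trapped.

## A Appendix

### A.1 Tools

If $f$ is $(P,\varepsilon)$-smooth, $g\in\partial f(x)$ and $g'\in\partial f(y)$, then

$$f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac12\|g'-g\|_P^2-\varepsilon.\tag{9}$$

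To see this, put $z=y-P(g'-g)$ and rearrange

$$f(x)+\langle g,z-x\rangle\le f(z)\le f(y)+\langle g',z-y\rangle+\tfrac12\|z-y\|^2_{P^{-1}}+\varepsilon.$$

We also use the following converse.

**Extension theorem [27].** *Suppose that values and gradients are prescribed on a subset of $\mathbb R^d$ and satisfy (9), with $P=I$ and $\varepsilon=0$, for every ordered pair of its points. Then they extend to a $1$-smooth convex function on $\mathbb R^d$.*

### A.2 Proof of Lemma 3.3

Apply (9) at $x=x_t$, first with $(y,g')=(x^*,0)$ and then with $(y,g')=(x_{t-1},g_{t-1})$:

$$\langle g_t,x_t-x^*\rangle\ge\delta_t+\tfrac12\|g_t\|_P^2-\varepsilon,\tag{10}$$

$$\langle g_t,\Delta_t\rangle\ge\delta_t-\delta_{t-1}+\tfrac12\|g_t-g_{t-1}\|_P^2-\varepsilon.\tag{11}$$

Let $y_t=\Delta_t+Pg_{t-1}$, so that $y_0=0$. By (5),

$$(1+r_t)(\Delta_t-\Delta_t^*)=\Delta_t+\lambda w_{t-1}Pg_{t-1}+(r_ty_t-r_{t-1}y_{t-1}).$$

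Pair each of the three terms with $S_t$ and sum over $t=1,\dots,T$. Since $S_t-S_{t+1}=w_tg_t$ with $S_{T+1}=0$,

$$\begin{aligned}
\sum_{t=1}^T\langle S_t,\Delta_t\rangle&=\sum_{t=0}^Tw_t\langle g_t,x_t-x^*\rangle-\langle S_0,x_0-x^*\rangle,\\
\lambda\sum_{t=1}^Tw_{t-1}\langle S_t,Pg_{t-1}\rangle&=\frac\lambda2\|S_0\|_P^2-\frac\lambda2\sum_{t=0}^Tw_t^2\|g_t\|_P^2,\\
\sum_{t=1}^T\langle S_t,r_ty_t-r_{t-1}y_{t-1}\rangle&=\sum_{t=1}^Tm_t\langle g_t,y_t\rangle.
\end{aligned}$$

Add these identities. The two terms that contain $S_0$ sum to at least $-R_P^2/(2\lambda)$, by Young's inequality. Bound $\langle g_t,x_t-x^*\rangle$ by (10). Finally, (11) is equivalent to

$$\langle g_t,y_t\rangle\ge\delta_t-\delta_{t-1}+\tfrac12\|g_t\|_P^2+\tfrac12\|g_{t-1}\|_P^2-\varepsilon.$$

Collecting the coefficients gives (6). ∎

### A.3 Proof of Lemma 4.1

By Cauchy–Schwarz,

$$\|S_t\|\le\sqrt{T\mathcal E}\quad(t\ge1),\qquad \sum_{s=0}^{t-1}\|g_s\|\le\sqrt{H\mathcal E_{t-1}}\quad(t\le T).$$

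From (1) and (2), $\|\Delta_t\|\le\|\Delta_{t-1}\|+6B(\|g_{t-1}\|+\|g_{t-2}\|)$. Summing gives the bound on $\Delta_t$. Then (3) gives

$$\|G_t\|\le2\|S_t\|\big(\|g_{t-1}\|+\|g_{t-2}\|+\|\Delta_{t-1}\|\big)\le2(1+12B)\sqrt{TH}\,\mathcal E\le26B\sqrt{TH}\,\mathcal E.$$

Now fix a coordinate $i$, and let $z$ and $s$ be as in Section 2.2. We claim that

$$\chi_{t,i}\,s\,(z-a_t^*)\ge s\,(\operatorname{clip}z-a_t^*).$$

If $\chi_{t,i}=1$, this is the condition $s(z-\operatorname{clip}z)\ge0$. If $\chi_{t,i}=0$, then either $z>1$ and $s<0$, or $z<0$ and $s>0$. In both cases the right side is non-positive, because $a_t^*\in[0,1]$.

Sum the claim over $i$, and use (3) with $\Phi_t[\mathbf e]=I$:

$$\langle G_t,W_t-W_t^*\rangle\ge\big\langle S_t,\ \Delta_t-a_t^*\Delta_{t-1}+p_t^*\Phi_t[v]g_{t-1}-a_t^*\Phi_t[v]g_{t-2}\big\rangle.$$

Replacing $\Phi_t[v]$ with $P$ costs at most $\iota_t=\nu\|S_t\|(3\|g_{t-1}\|+\|g_{t-2}\|)$. These costs sum to at most $4\nu\sqrt{TH}\,\mathcal E$. ∎

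### A.4 Proof of Theorem 4.2 and Corollary 4.3

As in online boosting [28], we treat each step's heads as an online learner whose inputs may change arbitrarily.

**Step 1: The comparator.** Induction gives $(t+2)/2\le\theta_t\le t+1$ for $t<T$, and $1=\theta_0\le\dots\le\theta_T\le2T$. In particular, $H\le\sum_{j\ge2}j^{-2}<1$.

Take $r_t=\theta_t-1$ and $\lambda=1/(1+\alpha)$ in Lemma 3.3. Then

$$a_t^*=\frac{\theta_{t-1}-1}{\theta_t}\in[0,1],\qquad p_t^*=\frac{2\lambda\theta_{t-1}+\theta_t-1}{\theta_t}\in[0,3].$$

For $\lambda=1$ these are the coefficients of OGM. The heads $W^*$ of Lemma 4.1 have norm at most $3B$, and they are the same on every run.

**Step 2: Alignment on one run.** The recursion for $\theta_t$ gives

$$w_t+m_t=m_{t+1}=2\theta_t^2\quad(t<T),\qquad w_T+m_T=\theta_T^2.$$

Hence the gap terms in (6) reduce to $\theta_T^2\delta_T$, and $w_t+m_t+m_{t+1}=w_t^2$ for all $t$. Write

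$$b=(1+\alpha)\frac{R_P^2}{2\theta_T^2}+(T+1)\varepsilon.$$

Since $1-\lambda\ge\alpha/2$ and $P\succeq\rho I$, the right side of (6) is at least $\theta_T^2(\delta_T-b)+\alpha\rho\mathcal E/4$. Moreover,

$$\sum_t\theta_t\iota_t\le8\nu T^{3/2}\mathcal E=\alpha\rho\mathcal E/8.$$

Lemma 4.1 therefore yields

$$\sum_{t=1}^T\theta_t\langle G_t,W_t-W_t^*\rangle\ge\theta_T^2(\delta_T-b)+\frac{\alpha\rho}8\mathcal E,\qquad \|G\|\le26BT\mathcal E.\tag{12}$$

**Step 3: Descent of a potential.** Let

$$V=\tfrac12\sum_t\theta_t\|W_t-W_t^*\|^2,\qquad\text{so that}\qquad 0\le V\le108T^2B^2.$$

Let $V^+$ be its value after the update, and put $\omega=1/\max\{C,\|G\|\}$. The projection does not increase the distance of any head from its comparator. Hence

$$V-V^+\ge\eta\omega\sum_t\theta_t\langle G_t,W_t-W_t^*\rangle-T\eta^2\omega^2\|G\|^2.$$

Since $\omega\|G\|\le1$, the last term is at most $\eta\omega\cdot26BT^2\eta\,\mathcal E=\eta\omega\,\alpha\rho\mathcal E/16$. With (12), this gives

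$$\frac C\eta(V-V^+)\ge C\omega\Big[\theta_T^2(\delta_T-b)+\frac{\alpha\rho}{16}\mathcal E\Big].\tag{13}$$

**Step 4: Removing the clipping factor.** Put $\mathcal E_{\max}=C/(26BT)$, which equals $16\theta_T^2\bar\delta/(\alpha\rho)$.

- If $\mathcal E\le\mathcal E_{\max}$, then $C\omega=1$. The right side of (13) is at least $\theta_T^2(\delta_T-b)$.
- If $\mathcal E>\mathcal E_{\max}$, then $\mathcal E_{\max}/\mathcal E\le C\omega\le1$. The right side of (13) is at least $-\theta_T^2b+\alpha\rho\mathcal E_{\max}/16=\theta_T^2(\bar\delta-b)$.

Since $\hat\delta\le\min\{\delta_T,\bar\delta\}$, both cases give

$$\hat\delta-b\le\frac{C}{\eta\theta_T^2}(V-V^+)=\frac{\bar\delta}{T\eta^2}(V-V^+).$$

Summing over the $K$ runs proves Theorem 4.2.

**Step 5: Unseen problems.** The checkpoint used on run $k$ is independent of problem $k$. Hence $\mathbb E\hat\delta^k$ is its expected gap on a fresh problem. Taking expectations in Theorem 4.2 and dividing by $K$ gives the general bound of Corollary 4.3. Part 1 follows with $v=\mathbf e/\beta$.

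For part 2, the linearization error of $f$ at distance $r$ is at most $Lr^{1+s}/(1+s)$. For any $\ell>0$, concavity of $y\mapsto y^{(1+s)/2}$ gives

$$\frac{Lr^{1+s}}{1+s}\le\frac L2\ell^{s-1}r^2+\frac L2\ell^{1+s}.$$

Thus $f$ is $(\ell^{1-s}I/L,\ L\ell^{1+s}/2)$-smooth. Taking $\ell=RT^{-3/2}$ finishes the proof. ∎

### A.5 Proof of Theorem 4.4

We establish a margin and then apply the perceptron argument [29].

In Lemma 3.3, take $r_t=r=T/4$ for $t\ge1$, and $\lambda=(1+r)/2$. Then $p_t^*=\frac12+\frac r{1+r}$ for all $t$, and $a_t^*=\frac r{1+r}$ for $t\ge2$. We may give $a_1^*$ the same value, because it multiplies zero vectors. The comparator $W^*$ is therefore shared by all steps.

The right side of (6) is at least

$$\sum_{t=0}^T\delta_t-r\delta_0-\frac{R_P^2}{1+r}+\frac{1+r}4\rho\,\mathcal E.$$

Here $r\delta_0=T\delta_0/4$, and $R_P^2/(1+r)\le8\kappa\delta_0/T\le T\delta_0/4$. On a failed window, $\sum_t\delta_t>T\delta_0/2$. Dividing (6) by $1+r$ then gives

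$$\sum_t\langle S_t,\Delta_t-\Delta_t^*\rangle>\rho\mathcal E/4.$$

Now $H=T$, so Lemma 4.1 gives $\sum_t\iota_t\le\rho\mathcal E/8$ and $\|G\|\le26BT^2\mathcal E$. Therefore

$$\langle G,W-W^*\rangle>\rho\mathcal E/8\ge\eta\|G\|.$$

In particular $G\ne0$, and (8) decreases $\|W-W^*\|^2$ by at least $\eta^2$. This quantity starts at no more than $108B^2$, which proves part 1.

Part 2 is the standard conversion of a mistake bound [30]. At most $M+1$ models are visited, each for at most $\ell$ problems. Condition on the past when a model is first used. If its failure probability on a fresh problem exceeds $\tau$, it survives $\ell$ problems with probability at most $e^{-\tau\ell}\le\tau/(M+1)$. By a union bound, with probability at least $1-\tau$ the final model has failure probability at most $\tau$. A problem with no failed window has its gap halved $N$ times. ∎

### A.6 Proof of Theorem 4.5

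Apply (9) to the true gradients in the metric $2P$, and use $\|u\|_P^2\ge\frac12\|u+\xi\|_P^2-\|\xi\|_P^2$. Then (10) and (11) hold for the noisy $g_t$ with $\varepsilon=4\sigma^2$, after adding $\langle\xi_t,x_t-x^*\rangle$ and $\langle\xi_t,\Delta_t\rangle$ to their respective right sides.

The rest of Appendices A.2 and A.3, and Steps 1–3 of Appendix A.4, hold for arbitrary vectors $g_t$. Thus (13) holds with the following term added inside the bracket:

$$Z=\sum_{t=0}^TZ_t,\qquad Z_t=w_t\langle\xi_t,\ x_t-x^*+r_t\Delta_t\rangle.$$

Set $\mathcal E_{-1}=0$ and $Z'=\sum_tZ_t\mathbf 1\{\mathcal E_{t-1}\le\mathcal E_{\max}\}$. Lemma 4.1 gives

$$\|x_t-x_0+r_t\Delta_t\|\le36BT\sqrt{\mathcal E_{t-1}}.$$

Since $\sum_tw_t=\theta_T^2$, it follows that

$$|Z|\le J(\mathcal E),\qquad |Z'|\le J(\mathcal E_{\max}),\qquad J(y):=\theta_T^2\sigma\big(\bar R+36BT\sqrt{y/\rho}\big).$$

The variable $Z'$ is a sum of bounded martingale differences, so $\mathbb EZ'=0$.

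Choose $\mathcal E_{\max}>0$ of polynomial size such that

$$J(\mathcal E_{\max})\le\frac{\alpha\rho}{64}\mathcal E_{\max},\qquad \theta_T^2\bar R^2\le\frac{\alpha\rho}{32}\mathcal E_{\max}.$$

We claim that

$$\frac C\eta(V-V^+)\ge\theta_T^2\big(f(\hat x)-f^*-b\big)+Z'.$$

If $\mathcal E\le\mathcal E_{\max}$, then $C\omega=1$, $Z=Z'$ and $\hat x=x_T$, so the claim follows from (13).

Otherwise $|Z|\le\alpha\rho\mathcal E/64$, because $J(y)/y$ is non-increasing. Since $\mathcal E_{\max}/\mathcal E\le C\omega\le1$,

$$\frac C\eta(V-V^+)\ge-\theta_T^2b+\frac{3\alpha\rho}{64}\mathcal E_{\max}\ge\theta_T^2(\bar R^2-b)+Z'.$$

The claim follows in this case too, because $\hat x=x_0$ and smoothness gives $\delta_0\le\bar R^2$.

Take expectations, sum over the runs, and argue as in Step 5. ∎

### A.7 Proofs of Propositions 3.1 and 3.2

**Proposition 3.1.** Take $f(x)=\frac\beta2x_{(1)}^2+\frac\beta{8T}x_{(2)}^2$ on $\mathbb R^3$, and $x_0=(0,R,0)$. Each step multiplies the second coordinate by at least $1-1/(2T)$. That coordinate therefore stays at least $R/2$, and the gap stays at least $\beta R^2/(32T)$. ∎

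**Proposition 3.2.** The iterates will spiral through the three coordinates, in the spirit of Powell's examples [31]. Let $e_t$ denote the standard basis vectors, indexed modulo $3$. Put $z=1-1/(4T)$ and $A=4/(1-z^3)$, and define

$$\bar x_t=4\sum_{s\ge t}z^se_s,\qquad \bar g_t=z^te_t,\qquad \bar f_t=\tfrac A2z^{2t}.$$

Then $\bar x_{t+1}=\bar x_t-4\bar g_t$.

*Construction of $f$.* For $s\ne t$, choose $j\in\{0,1,2\}$ with $s+j\equiv t\pmod 3$. Then $\langle e_t,\bar x_s\rangle=Az^{s+j}$, and so

$$\begin{aligned}\bar f_s-\bar f_t-\langle\bar g_t,\bar x_s-\bar x_t\rangle&=A\big[\tfrac12(z^s-z^t)^2+z^{s+t}(1-z^j)\big],\\ \tfrac12\|\bar g_s-\bar g_t\|^2&=\tfrac12(z^s-z^t)^2+z^{s+t}\mathbf 1\{j\ne0\}.\end{aligned}$$

Since $A>1$ and $A(1-z)>1$, inequality (9) with $P=I$ and $\varepsilon=0$ is strict for these pairs. Prescribe value $0$ and gradient $0$ at the origin. The inequality is also strict, in both orders, between the origin and each $\bar x_t$, because $\bar f_t>\frac12z^{2t}$.

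On a small ball around $\bar x_t$, for $0\le t\le T$, prescribe the values and gradients of

$$\bar x_t+u\ \mapsto\ \bar f_t+\langle\bar g_t,u\rangle+\tfrac18\|u\|^2-\tfrac1{24}h_t(u),\qquad h_t(u)=\langle e_{t+1},u\rangle\|u\|.$$

The function $h_t$ is $C^1$, and its Hessian has norm at most $3$ away from $0$. Each local model is therefore $\frac18$-strongly convex and $1$-smooth, so (9) holds within each ball. If the balls are small enough, strictness and continuity give (9) for all other pairs. The extension theorem now provides $f$, which is minimized at $0$. Start from $x_0=\bar x_0$. Then GD with step size $4$ visits the points $\bar x_t$.

*Part 1.* We have $\|x_0-x^*\|^2\le\|\bar x_0\|^2=A^2(1+z^2+z^4)$. Hence

$$\frac{\hat\delta}{\|x_0-x^*\|^2}\ge\frac{z^{2T}(1-z^3)}{8(1+z^2+z^4)}\ge\frac{z^{2T}(1-z)}8\ge\frac1{64T}.$$

*Part 2.* Suppose that the iterates so far are $\bar x_0,\dots,\bar x_t$. The points reachable by (4) include $\bar x_{t+1}$, and they all lie in $\bar x_t+\operatorname{span}(e_t,e_{t-1})$. The gradient $\bar g_{t+1}$ is orthogonal to this plane. So $\bar x_{t+1}$ minimizes $f$ on the plane, and it is the only minimizer by local strong convexity.

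*Part 3.* Perturb every coefficient by at most $\tau\le1/312$. Take $\tau$ small enough that each $x_t$ stays in its ball. Let $u_t=x_t-\bar x_t$, with $u_0=u_{-1}=0$. The local model gives

$$x_t-4g_t=\bar x_{t+1}+\tfrac16\nabla h_t(u_t),\qquad \langle e_{t+1},\nabla h_t(u)\rangle\ge\|u\|.$$

On the unperturbed run, $g_t$, $g_{t-1}$ and $\Delta_t$ have no $e_{t+1}$-component. On the perturbed run, those components are therefore at most $\|u_t\|$, $\|u_{t-1}\|$ and $\|u_t\|+\|u_{t-1}\|$ in absolute value. It follows that

$$\langle e_{t+1},u_{t+1}\rangle\ge\tfrac16\|u_t\|-2\tau\big(\|u_t\|+\|u_{t-1}\|\big).$$

If $\|u_{t-1}\|\le12\|u_t\|$, the right side is at least $\|u_t\|/12$. This in turn gives $\|u_t\|\le12\|u_{t+1}\|$. By induction, $\langle e_t,u_t\rangle\ge0$ for every $t$. Convexity then yields

$$f(x_t)\ge\bar f_t+z^t\langle e_t,u_t\rangle\ge\bar f_t.\qquad∎$$

## B Details for Learning the Preconditioner

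### B.1 Proof of Lemma 5.1

Let $u_1,\dots,u_n$ be the initial rows, and let $\phi^0$ be the initial feature map. Take

$$v=\big(c_0,\ c(u_1)/\sqrt n,\ \dots,\ c(u_n)/\sqrt n\big),$$

so that $\|v\|\le B$. Let $D=\sup_{\|\zeta\|\le1}|\langle v,\phi^0(\zeta)\rangle-\psi(\zeta)|$. Symmetrization and the contraction inequality, with independent random signs $s_j$, give

$$\mathbb ED\le4B\,\mathbb E\Big\|\frac1n\sum_js_ju_j\Big\|\le\frac{4B}{\sqrt n}.$$

Changing one row changes $D$ by at most $2B/n$. By McDiarmid's inequality, with probability at least $1-\tau$,

$$D\le B\big(4+\sqrt{2\log(1/\tau)}\big)/\sqrt n.$$

During $K$ updates, $U$ moves by at most $K\eta$ in Frobenius norm. Hence

$$\|\phi(\zeta)-\phi^0(\zeta)\|\le K\eta/\sqrt n\le\tfrac12.$$

This gives $\|\phi(\zeta)\|^2\le1+(3/2)^2\le4$, which is (1). It also gives $|\langle v,\phi(\zeta)\rangle-\psi(\zeta)|\le D+BK\eta/\sqrt n\le\nu/2$. The triangle inequality finishes the proof. ∎

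### B.2 Proof of Proposition 5.2

Put $\tau=1/(4d^2)$ and $\mu=\tau/4$. Let $h$ be the convex non-decreasing function with $h(0)=0$ and $h'=\operatorname{clip}$.

At the $j$-th query $x^j$, for $j\le d-1$, choose $i_j$ to index a largest coordinate of $x^j$ among those not yet chosen. Define

$$N_j(x)=\max\Big\{0,\ \max_{l\le j}(x_{i_l}-l\tau)\Big\},\qquad \tilde N_j(x)=\min_y\Big\{N_j(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$

Answer the query with the convex function

$$f_j=h\circ Y_j,\qquad Y_j(x)=1-\sum_ix_i+d\,\tilde N_j(x).$$

The Moreau envelope $\tilde N_j$ is non-negative, $1$-Lipschitz and $\mu^{-1}$-smooth. It satisfies $N_j-\mu/2\le\tilde N_j\le N_j$, and its minimizing $y$ lies within $\mu$ of $x$. Let $f=f_{d-1}$, and let $i_*$ be the index that is never chosen.

*Consistency.* For $l>j$ we have $x^j_{i_l}\le x^j_{i_j}$. So $N_{d-1}=N_j$ within distance $\tau/2$ of $x^j$, and hence $f=f_j$ within distance $\tau/4$. All the answers are therefore correct for $f$.

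*The gap.* A largest coordinate of $x^j$ has its index among $i_1,\dots,i_j$. Thus $\tilde N_j(x^j)\ge\max_ix_i^j-2d\tau$. This gives $Y_j(x^j)\ge1-2d^2\tau=\frac12$, and so $f(x^j)\ge\frac18$. At the $i_*$-th basis vector, $f$ takes its minimum value $0$.

*Smoothness.* Split a displacement $u$ into its $i_*$-th coordinate $u_*$ and the remainder $u'$. Write $Y=Y_{d-1}$. Since $\tilde N_{d-1}$ does not depend on coordinate $i_*$,

$$Y(x+u)-Y(x)\le\langle\nabla Y(x),u\rangle+8d^3\|u'\|^2,\qquad |Y(x+u)-Y(x)|\le|u_*|+2d\|u'\|.$$

The function $h$ is $1$-smooth with $0\le h'\le1$. Therefore

$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+u_*^2+12d^3\|u'\|^2.$$

This is $(P,0)$-smoothness for the stated $P$, with $P_{i_*i_*}=\frac12$. The minimizer above gives $R_P^2\le2$. ∎

## C Discussion

**Scope of the guarantees.** Our benchmark is the optimal worst-case bound in the best representable geometry. We do not prove that training finds the best parameters for a particular distribution, which may do better still. Corollary 4.3 concerns a random checkpoint, whereas Theorem 4.4 concerns the final model. Non-convex objectives are not covered.

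**Model and training rule.** The model differs from that of [8] in having momentum and linear heads. The training rule differs in using a trajectory loss, clipping and projection, and in dropping Hessian factors. Propositions 3.1 and 3.2 show that some change to the model is necessary, and that exact gradients cannot give our guarantee from every initialization. The polynomial exponents and constants are not optimized, and we report no experiments.

**Role of the hidden layers.** The Euclidean rates hold however the trunk evolves. The preconditioned rates require the trunk to keep representing $P$, which Lemma 5.1 ensures by making it wide. Whether a narrow trunk can discover such a representation remains open.
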